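# A Short Proof of the Thresholds for Exact Pairwise Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the information theoretic bounds of He (2021) for ranking $n$ items exactly from noisy pairwise comparisons. Achievability is proved in full, including equality in its hypothesis, with the constant $K_0/4\ge1$ improved to $1$. The impossibility statement is false as printed. We give counterexamples and prove a corrected statement with the same leading constant. Achievability comes from generating a permutation by random insertion, and impossibility from the Cauchy–Schwarz inequality.

## 1 Introduction

In pairwise ranking, $n$ parties play $m$ rounds, and each match takes place with probability $p$. The party of rank $i$ beats the party of rank $j$ with probability $M_{i,j}$. The task is to recover every rank from the outcomes.

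Write $\Delta_{i,j,l}=M_{i,l}-M_{j,l}$ and $K_0=1/\gamma_{\max}+1/\gamma_{\min}$, where $\gamma_{\max}$ and $\gamma_{\min}$ are the extreme entries of $M$. The main result of He (2021, Theorems 2 and 5) concerns bounded $K_0$. It asserts that exact ranking is impossible if $p>\log n/(mn)$ and

$$\min_{i\ne j}\sum_{l\ne i,j}\Delta_{i,j,l}^2\le\frac{4\log n}{K_0mp},\tag{I}$$

and achievable if

$$\min_{i\ne j}\sum_{l}\Delta_{i,j,l}^2\ge\frac{K_0\log n}{4mp}.\tag{A}$$

We prove that (A) suffices, even without the factor $K_0/4$. The assertion about (I) cannot be proved as printed: some models satisfy both (I) and (A). We prove it after three corrections, none of which can be omitted:

1. The bound must hold for many adjacent pairs. He's own argument uses all of them.
2. The sum must include $l=i,j$.
3. The factor $\log n$ must be reduced by a lower order term.

Both proofs start from one estimate of the affinity between two rankings. For impossibility, each match affects at most two of a family of disjoint swaps, so Cauchy–Schwarz decouples the swaps. For achievability, each term of the union bound is at most a constant times the probability of generating that ranking by random insertion, and these probabilities sum to one.

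**Organization:** Section 2 discusses earlier work. Section 3 sets up the model and the affinity estimate. Section 4 proves the two bounds. Section 5 derives He's guarantee for the moment method.

## 2 Related Work

Shah and Wainwright (2018) proved that counting wins is minimax optimal up to constants when separation is measured by row averages. Chen, Gao and Zhang (2021) found sharp error exponents for full ranking in the Bradley–Terry–Luce model, using a multi-stage algorithm for unknown, roughly evenly spaced skills. Neither result gives (A) for general $M$.

The closest work is He (2021), from which we keep the maximum a posteriori (MAP) estimator and the use of swaps as obstructions. Its impossibility argument combines the Paley–Zygmund inequality, expansions of $f$-divergences, and a second moment calculation over pairs of swaps. We need none of these. Its achievability argument reduces all permutations to transpositions through a lemma stated without proof (Lemma 6 there). We sum over all permutations directly. We know of no earlier complete proof that (A) suffices.

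The other ingredients are classical. The change of measure for testing two hypotheses follows Shannon, Gallager and Berlekamp (1967). Lemma 3 is a case of the inequality of Finner (1992); Gavinsky et al. (2015) give related tail bounds. Random insertion is a standard model for rankings (Doignon et al., 2004), and bounding a sum by a probability distribution is the idea behind Kraft's inequality. Lemma 6 goes back to Bahadur and Rao (1960), in essentially the form of Polyanskiy et al. (2010, Lemma 47). We prove the versions we need.

## 3 Problem Formulations

Let $M\in(0,1)^{n\times n}$ have rows $M_1,\dots,M_n$. We assume strong stochastic transitivity:

$$M_{i,j}+M_{j,i}=1,\qquad M_1\ge M_2\ge\dots\ge M_n\quad\text{entrywise}.$$

Each row is then nondecreasing. This includes He's models $M_{i,j}=F(w_i-w_j)$, with $F$ strictly increasing and $w_1>\dots>w_n$. Since $\gamma_{\min}+\gamma_{\max}=1$, every entry $a$ satisfies $a(1-a)\ge1/K_0$, and $K_0\ge4$.

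### 3.1 Model Specification

Under $P_\pi$, party $i$ has rank $\pi(i)$. Put $M^\pi_{i,j}=M_{\pi(i),\pi(j)}$. The observations $A^s_{i,j}$, for $i<j$ and $s\in[m]$, are independent. They equal $1,-1,0$ with probabilities $pM^\pi_{i,j}$, $p(1-M^\pi_{i,j})$, $1-p$. Each $A^s$ is extended to a skew-symmetric matrix.

The true ranking $\pi^*$ is uniform. An estimator achieves *exact ranking* if it equals $\pi^*$ with probability tending to one. All parameters may depend on $n$. As in He (2021), the MAP estimator uses $M$ and maximizes $P_\pi(A)$. We write $P=P_{\mathrm{id}}$, and unmarked expectations and variances refer to $P$.

### 3.2 Preliminaries

Define

$$\delta_k=\|M_k-M_{k+1}\|^2,\quad \delta=\min_k\delta_k,\quad G_k=\frac1n\sum_l\Delta_{k,k+1,l},\quad\bar\Delta=\min_kG_k .$$

The vectors $M_k-M_{k+1}$ are nonnegative, so

$$\|M_i-M_j\|^2\ge|i-j|\,\delta,\qquad nG_k^2\le\delta_k\le n^2G_k^2.\tag{1}$$

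In particular, the left side of (A) is $\delta$. We measure how far a ranking is from the identity by

$$D(\pi)=\frac14\sum_i\|M_i-M_i^\pi\|^2=\frac12\sum_{i<j}(M_{i,j}-M^\pi_{i,j})^2 .$$

Let $s_k$ exchange $k$ and $k+1$. For every permutation $\sigma$,

$$D(\sigma s_k)-D(\sigma)=\langle M_k-M_{k+1},\,M^\sigma_k-M^\sigma_{k+1}\rangle.\tag{2}$$

Indeed, for $l\ne k,k+1$, exchanging $M^\sigma_{k,l}$ and $M^\sigma_{k+1,l}$ changes $D$ by the $l$-th term of the inner product. The pair $\{k,k+1\}$ contributes $2(M_{k,k+1}-\frac12)(M^\sigma_{k,k+1}-\frac12)$, the sum of the two remaining terms. In particular, $D(s_k)=\delta_k$.

Let $Y_\pi=\frac12\log(P_\pi(A)/P(A))$. It is a sum of independent terms, one per observation. When discussing a single term, we write $a=M_{i,j}$, $b=M^\pi_{i,j}$, $\bar a=1-a$ and $\bar b=1-b$. The term takes the values $\frac12\log(b/a)$, $\frac12\log(\bar b/\bar a)$ and $0$.

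**Lemma 1 (Affinity).** $\;e^{-K_0mpD(\pi)/4}\le\mathbb E e^{Y_\pi}\le e^{-mpD(\pi)}$.

*Proof.* Each observation contributes the factor $1-p+p\rho$, where $\rho=\sqrt{ab}+\sqrt{\bar a\bar b}$. Write $a=\sin^2\alpha$ and $b=\sin^2\beta$ with $\alpha,\beta\in(0,\pi/2)$. Then $\rho=\cos(\alpha-\beta)$ and

$$a-b=\sin(\alpha-\beta)\sin(\alpha+\beta)=\tan(\alpha-\beta)\big(\sqrt{a\bar a}+\sqrt{b\bar b}\big).$$

The first equality gives $\rho\le1-(a-b)^2/2$. The second gives $\rho^{-2}\le1+K_0(a-b)^2/4$. Hence

$$e^{-K_0p(a-b)^2/8}\le\rho^p\le1-p+p\rho\le e^{-p(a-b)^2/2}.$$

Multiply over the observations. ∎

Finally, for a sum $Y$ of independent bounded terms, the *tilted measure* is $dQ=e^Y\,dP/\mathbb Ee^Y$. The terms remain independent under $Q$, and

$$P(Y\ge0)=\mathbb Ee^Y\cdot\mathbb E_Q\big[e^{-Y}\mathbf 1_{Y\ge0}\big].\tag{3}$$

## 4 Fundamental Limits of Ranking

### 4.1 Information Theoretic Lower Bound

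**Theorem 2 (Impossibility).** *If $N\ge1$ indices $k$ satisfy $\delta_k\le4t/(K_0mp)$, then every estimator succeeds with probability at most $8e^{t+\sqrt{2t}}/N$.*

*In particular, take $t=\log n-2\sqrt{\log n}$. The success probability tends to zero if*

$$\delta_k\le\frac{4t}{K_0mp}\qquad\text{or}\qquad G_k\le\frac2n\sqrt{\frac{t}{K_0mp}}$$

*holds for all $k$, or for a fixed positive fraction of them.*

The dependence between swaps is handled by the following lemma.

**Lemma 3 (Finner).** *Let $f_k$ be bounded nonnegative functions of finitely many independent variables, each variable entering at most two of the functions. Then $\mathbb E\prod_kf_k\le\prod_k(\mathbb Ef_k^2)^{1/2}$.*

*Proof.* Integrate out one variable $\xi$. By Cauchy–Schwarz, we get an upper bound by replacing each factor $f$ involving $\xi$ by $(\mathbb E_\xi f^2)^{1/2}$. This preserves its second moment and introduces no new variables. Repeat. ∎

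*Proof of Theorem 2.* Among the $N$ indices, choose a set $S$ of at least $N/2$ of the same parity. Put $q_k=P(Y_{s_k}\ge0)$ and $\mu=\sum_{k\in S}q_k$.

*One swap.* Fix $k\in S$ and tilt by $Y=Y_{s_k}$, so that $Q\propto\sqrt{PP_{s_k}}$. Exchanging parties $k$ and $k+1$ preserves $Q$ and negates $Y$. Thus $Y$ is symmetric under $Q$.

Since $|\log(b/a)|\le|a-b|/\sqrt{ab}$ and $1-p+p\rho\ge\rho$, each term of $Y$ has second moment under $Q$ at most

$$\frac{p(a-b)^2}{4\rho}\Big(\frac1{\sqrt{ab}}+\frac1{\sqrt{\bar a\bar b}}\Big)=\frac{p(a-b)^2}{4\sqrt{a\bar ab\bar b}}\le\frac{K_0p(a-b)^2}4 .$$

Therefore $\mathbb E_QY^2=\operatorname{Var}_QY\le K_0mp\delta_k/2\le2t$. By (3), Lemma 1, symmetry and Jensen's inequality,

$$q_k\ge\tfrac12e^{-t}\,\mathbb E_Qe^{-|Y|}\ge\tfrac12e^{-t-\sqrt{2t}}.\tag{4}$$

*All swaps.* Let $X_\pi(A)$ count the $k\in S$ with $P_{s_k\pi}(A)\ge P_\pi(A)$. If $\pi$ maximizes the likelihood, there are at least $1+X_\pi(A)$ maximizers. So any estimator succeeds with probability at most

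$$\frac1{n!}\sum_A\max_\pi P_\pi(A)\le\frac1{n!}\sum_\pi\sum_A\frac{P_\pi(A)}{1+X_\pi(A)}=\mathbb E\frac1{1+X}.$$

Here $X=\sum_{k\in S}\mathbf 1\{Y_{s_k}\ge0\}$, and the equality follows by relabeling the parties by rank.

The pairs $\{k,k+1\}$ with $k\in S$ are disjoint, so each observation enters at most two of the $Y_{s_k}$. For $0<z\le1$, Lemma 3 gives

$$\mathbb Ez^X\le\prod_{k\in S}\big(1-(1-z^2)q_k\big)^{1/2}\le e^{-(1-z)\mu/2}.$$

Integrating over $z$ gives $\mathbb E[1/(1+X)]\le2/\mu$. Now apply (4). The version with $G_k$ follows from (1). ∎

### 4.2 Information Theoretic Upper Bound

**Theorem 4 (Achievability).** *If $K_0=O(1)$ and $mp\delta\ge\log n-O(1)$, then the MAP estimator fails with probability $O(1/\sqrt{\log n})$. In particular, for bounded $K_0$, it achieves exact ranking under (A), and also when $\bar\Delta\ge\sqrt{K_0\log n/(4nmp)}$.*

The main step is to bound a sum over all permutations.

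**Lemma 5 (Random insertion).** *If $\delta>0$ and $\lambda\ge0$, then*

$$\sum_\pi e^{-(\lambda+17)D(\pi)/\delta}\le\exp(ne^{-\lambda}).$$

*Proof.* Put $d=D/\delta$ and $r_i(\sigma)=\|M_i-M_i^\sigma\|^2/\delta$, so that $\sum_ir_i(\sigma)=4d(\sigma)$.

*Two consequences of monotonicity.* The row $M_i^\sigma$ is a rearrangement of $M_{\sigma(i)}$, and both $M_i$ and $M_{\sigma(i)}$ are nondecreasing. The rearrangement inequality and (1) give

$$r_i(\sigma)\ge\|M_i-M_{\sigma(i)}\|^2/\delta\ge|\sigma(i)-i|.\tag{5}$$

If $\sigma(k)<\sigma(k+1)$, the two vectors $u,v$ in (2) are nonnegative and have squared norms at least $\delta$. Thus $\langle u,v\rangle\ge\max\{0,\delta-\frac12\|u-v\|^2\}$. As $u-v=(M_k-M_k^\sigma)-(M_{k+1}-M_{k+1}^\sigma)$, we get

$$d(\sigma s_k)-d(\sigma)\ge\max\{0,\;1-r_k(\sigma)-r_{k+1}(\sigma)\}.\tag{6}$$

*Insertion.* View permutations as lists $(\pi(1),\dots,\pi(n))$. Start from $\pi_1=\mathrm{id}$. For $k=1,\dots,n-1$, form $\pi_{k+1}$ by moving the entry $k+1$ to the left by $c_k\in\{0,\dots,k\}$ places. Every permutation $\pi$ arises exactly once as $\pi_n$. The number $c_k$ counts the smaller entries that follow $k+1$ in $\pi$, so $\sum_kc_k$ counts the inversions of $\pi$. Hence

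$$\sum_kc_k\le\sum_i|\pi(i)-i|\le4d(\pi).\tag{7}$$

The second inequality follows from (5). The first is due to Diaconis and Graham (1977), and holds because each inversion $i<j$, $\pi(i)>\pi(j)$ satisfies $i<j\le\pi(i)$ or $\pi(j)<\pi(i)<j$.

Let $g_k=d(\pi_ks_k)-d(\pi_k)$ be the cost of moving $k+1$ by one place. It depends only on $c_1,\dots,c_{k-1}$. Every move exchanges two adjacent increasing entries, so by (6) every move has nonnegative cost. Thus

$$g_k\ge0,\qquad\sum_{k:\,c_k>0}g_k\le d(\pi).\tag{8}$$

We claim that $g_k\ge1-h_k$, where $h_k=c_k+r_k(\pi)+r_{k+1}(\pi)$. We may assume $h_k<1$. Then $c_k=0$, and by (5), $\pi$ fixes $k$ and $k+1$. So the first $k$ positions of $\pi$ hold the entries $1,\dots,k$ in some order. Consequently $\pi_k$ agrees with $\pi$ up to position $k+1$ and with the identity afterwards. For $i=k,k+1$, each coordinate of $M_i-M_i^{\pi_k}$ therefore equals that of $M_i-M_i^\pi$ or is zero. Thus $r_i(\pi_k)\le r_i(\pi)$, and (6) proves the claim.

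It follows that $e^{-\lambda g_k}\le e^{-\lambda}+h_k$, by convexity if $h_k\le1$ and by $g_k\ge0$ otherwise. Summing and using (7),

$$\sum_ke^{-\lambda g_k}\le ne^{-\lambda}+12\,d(\pi).\tag{9}$$

*Random insertion.* Now choose the $c_k$ successively at random. Given the past, take $c_k=j$ with probability $3^{-j}e^{-\lambda g_k}$ for $1\le j\le k$. Take $c_k=0$ with the remaining probability, which is at least $1-\frac12e^{-\lambda g_k}\ge\exp(-e^{-\lambda g_k})$. By (7), (8) and (9), the probability $\nu(\pi)$ of producing $\pi$ satisfies

$$\begin{aligned}-\log\nu(\pi)&\le(\log3)\sum_kc_k+\lambda\sum_{k:\,c_k>0}g_k+\sum_ke^{-\lambda g_k}\\&\le(\lambda+17)\,d(\pi)+ne^{-\lambda}.\end{aligned}$$

The lemma follows from $\sum_\pi\nu(\pi)=1$. ∎

For $mp\delta\ge17$, Lemmas 1 and 5 give

$$\sum_{\pi\ne\mathrm{id}}\mathbb Ee^{Y_\pi}\le\exp\big(ne^{17-mp\delta}\big)-1.\tag{10}$$

The MAP error is at most $\sum_{\pi\ne\mathrm{id}}P(Y_\pi\ge0)$. So Markov's inequality already proves exact ranking when $mp\delta-\log n\to\infty$, for any $K_0$. This covers (A) whenever $K_0$ stays away from $4$. To include the limit $K_0\to4$, we sharpen Markov's inequality.

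**Lemma 6.** *Let $Y$ be a sum of independent terms bounded by $B$ in absolute value, with $\operatorname{Var}Y>0$. Then $P(Y\ge0)\le C_B\,\mathbb Ee^Y/\sqrt{\operatorname{Var}Y}$, where $C_B$ depends only on $B$.*

*Proof.* The tilted law of each term has density at least $e^{-2B}$ with respect to its original law. So $v=\operatorname{Var}_QY\ge e^{-2B}\operatorname{Var}Y$.

The Berry–Esseen theorem states that, for independent centered $Z_i$ of total variance $v$, the distribution function of $\sum_iZ_i$ is uniformly within $Cv^{-3/2}\sum_i\mathbb E|Z_i|^3$ of that of $N(0,v)$, with $C$ absolute. Under $Q$, this error is at most $2BC/\sqrt v$. Hence $Q(j\le Y<j+1)\le(1+4BC)/\sqrt v$ for every $j$. Multiply by $e^{-j}$, sum over $j\ge0$, and use (3). ∎

*Proof of Theorem 4.* Each term of $Y_\pi$ is bounded by $\frac12\log K_0$. It takes the values $\frac12\log(b/a)$ and $\frac12\log(\bar b/\bar a)$ with probability at least $p/K_0$ each. These values differ by at least $2|a-b|$, because $\log(x/(1-x))$ has slope at least $4$. So the term has variance at least $2p(a-b)^2/K_0$.

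For $\pi\ne\mathrm{id}$, (5) gives $D(\pi)\ge\delta/2$. Hence $\operatorname{Var}Y_\pi\ge2mp\delta/K_0=\Omega(\log n)$, uniformly in $\pi$. By Lemma 6 and (10),

$$\sum_{\pi\ne\mathrm{id}}P(Y_\pi\ge0)\le\frac{O(1)}{\sqrt{\log n}}\sum_{\pi\ne\mathrm{id}}\mathbb Ee^{Y_\pi}=O\Big(\frac1{\sqrt{\log n}}\Big).$$

The last assertion of the theorem follows from $K_0\ge4$ and $\delta\ge n\bar\Delta^2$. ∎

**Discussion:** When $K_0\to4$ and the $\delta_k$ are asymptotically equal, Theorems 2 and 4 place the transition at $mp\delta\sim\log n$. This is the matching of the two bounds announced by He. The following examples show why (I) needs our three corrections. In all of them, $p=1$ and $K_0$ is bounded.

1. *One close pair is not enough.* Take $F(x)=\frac12+\frac14\tanh x$ and $m=n$. Let $w_1-w_2=\eta$, and let all other adjacent gaps equal $n$. If $n\eta^2\to\infty$, Hoeffding's inequality shows that majority vote on each pair recovers the ranking. For $\eta^2=(\log\log n)/n$, however,
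$$\delta_1\le n^2G_1^2=O(\eta^2)=o(\log n/m).$$
This refutes the sufficiency of (I), and also of He's alternative condition $\bar\Delta\le\frac2n\sqrt{\log n/(K_0mp)}$.

2. *Direct matches count.* Take $\eta=n$ in the same model. Majority vote still succeeds, although $\sum_{l\ne k,k+1}\Delta^2_{k,k+1,l}$ is exponentially small for every $k$.

3. *The endpoint is achievable.* Take $m=n^3$ and $M_{i,j}=\frac12+(j-i)\eta$, which arises from any $F$ linear near zero. Choose $n\eta^2=(1\pm1/n)\log n/m$. Then every $\delta_k$ equals $n\eta^2$, and $4/K_0=1-O(n^{-2}\log n)$. Theorem 4 gives exact ranking for both signs. For large $n$, the minus sign gives $\delta_k\le4\log n/(K_0m)$ for all $k$, and the plus sign satisfies both (I) and (A).

## 5 Efficient Algorithm

The moment method sorts the parties by their net wins $W_i=\sum_{s,l}A^s_{i,l}$. It needs neither $M$ nor $p$. Lemma 6 also gives the guarantee stated in He (2021, Theorem 7).

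**Theorem 7.** *The moment method achieves exact ranking if $\bar\Delta\ge\sqrt{\log n/(mnp)}$.*

*Proof.* Put $x=\sqrt{\log n/(mnp)}$. Since $\sum_kG_k\le1$, we have $x\le1/(n-1)$. Fix $k$ and let

$$Y=x(W_{k+1}-W_k)=x\sum_s\Big(\sum_{l\ne k,k+1}(A^s_{k+1,l}-A^s_{k,l})-2A^s_{k,k+1}\Big).$$

Its terms are independent and bounded by $2x$. Moreover,

$$\mathbb EY=-2xmpnG_k\le-2\log n,\qquad\operatorname{Var}Y\le2x^2mpn=2\log n.$$

Applying $e^y\le1+y+\frac12y^2e^{|y|}$ to each centered term gives

$$\log\mathbb Ee^Y\le\mathbb EY+\tfrac12e^{4x}\operatorname{Var}Y\le-2\log n+\tfrac12\operatorname{Var}Y+o(1).$$

If $\operatorname{Var}Y\le\log n$, Markov's inequality gives $P(Y\ge0)=O(n^{-3/2})$. Otherwise Lemma 6 gives $P(Y\ge0)=O(1/(n\sqrt{\log n}))$. Both bounds are uniform in $k$, and a union bound finishes the proof. ∎

## 6 Future Work

The leading constants in Theorems 2 and 4 differ by the factor $K_0/4$, which enters through Lemma 1. Working with the affinities themselves might remove it. We also do not know whether a polynomial time estimator attains the threshold of Theorem 4 for every $M$.

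## 7 Conclusion

The MAP estimator ranks exactly once $mp\delta\ge\log n$ and $K_0$ is bounded, which contains He's achievability theorem. His impossibility bound holds with its original leading constant after three corrections. One affinity estimate gives both, combined with random insertion for the first and Cauchy–Schwarz for the second.

## References

- R. R. Bahadur and R. Ranga Rao (1960). On deviations of the sample mean. *Annals of Mathematical Statistics* 31.
- P. Chen, C. Gao and A. Y. Zhang (2021). Optimal full ranking from pairwise comparisons. arXiv:2101.08421.
- P. Diaconis and R. L. Graham (1977). Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B* 39.
- J.-P. Doignon, A. Pekeč and M. Regenwetter (2004). The repeated insertion model for rankings: missing link between two subset choice models. *Psychometrika* 69.
- H. Finner (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20.
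- D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan (2015). A tail bound for read-$k$ families of functions. *Random Structures & Algorithms* 47. arXiv:1205.1478.
- Y. He (2021). Achievability and impossibility of exact pairwise ranking. arXiv:2111.10021.
- Y. Polyanskiy, H. V. Poor and S. Verdú (2010). Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory* 56.
- N. B. Shah and M. J. Wainwright (2018). Simple, robust and optimal ranking from pairwise comparisons. *Journal of Machine Learning Research* 18(199). arXiv:1512.08949.
- C. E. Shannon, R. G. Gallager and E. R. Berlekamp (1967). Lower bounds to error probability for coding on discrete memoryless channels, I. *Information and Control* 10.
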